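# Chain-Constrained Spanning Trees via Kruskal's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chain-constrained spanning tree problem, one seeks a spanning tree that obeys upper bounds on a nested family of cuts. Olver and Zenklusen gave a polynomial-time algorithm that either certifies infeasibility or finds a tree exceeding each bound by a factor of at most 9. Their proof decomposes a specially chosen LP solution by uncrossing and rounds the pieces by matroid intersection.

We give a short, elementary proof of this theorem, which also lowers the factor to 4. As in the original theorem, there are no edge costs. Starting from any fractional solution, we sweep along the chain and connect minimal dense sets by Kruskal's algorithm. The analysis consists of two counting arguments and uses no uncrossing, matroid intersection or iterative relaxation.

**Keywords:** network design, spanning trees, thin trees, approximation algorithms

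## 1 Introduction

Many network design problems ask for a spanning tree that uses few edges from each of several prescribed cuts. Meeting such bounds exactly is NP-hard even when the cuts are single vertices, since this case includes the Hamiltonian path problem. One therefore allows some violation. An *α-approximation* is an algorithm that either correctly reports that no spanning tree meets the bounds, or returns one that exceeds each bound by a factor of at most $\alpha$. We call it *efficient* if it runs in polynomial time.

For degree bounds, an additive violation of one unit suffices. This was shown by Fürer and Raghavachari [4], and extended to the minimum-cost version by Singh and Lau [13]. The problem becomes harder when an edge may lie in many of the cuts. For a laminar family of cuts in an $n$-vertex graph, Bansal, Khandekar, Könemann, Nagarajan and Peis [2] obtained an additive violation of $O(\log n)$. Olver and Zenklusen [9] then gave an efficient 9-approximation for cuts that form a chain.

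Their theorem has been extended in several directions. Linhares and Swamy [7] used it as a subroutine to handle edge costs. Nägele and Zenklusen [8] reached a factor of $1+\varepsilon$ in randomized quasi-polynomial time. Klein and Olver [5] treated all laminar families with a factor below 22, and Blauth and Zenklusen [3] obtained a factor of 26 for such families with no loss in cost. Both laminar algorithms first replace the fractional solution by a more structured one and then round it by iterative relaxation. To our knowledge, 9 has remained the best polynomial-time factor for chains. The purpose of this paper is to show that a greedy algorithm does better, with a much simpler proof.

### 1.1 Our results

An instance of the chain-constrained spanning tree problem consists of an undirected graph $G=(V,E)$, sets $\emptyset\subsetneq S_1\subsetneq\dots\subsetneq S_\ell\subsetneq V$, and positive integers $b_1,\dots,b_\ell$. Write $\delta(S)$ for the set of edges between $S$ and $V\setminus S$. A spanning tree $T$ is feasible if

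$$|T\cap\delta(S_j)|\le b_j\qquad\forall j\in[\ell]. \tag{1}$$

We prove the main theorem of [9] with 4 in place of 9.

**Theorem 1.1.** *The chain-constrained spanning tree problem admits an efficient deterministic 4-approximation.*

The guarantee holds relative to the natural LP relaxation. Let $P_{ST}$ be the convex hull of the incidence vectors of the spanning trees of $G$, and write $x(F)=\sum_{e\in F}x(e)$.

**Theorem 1.2.** *Given $G$, the chain $S_1,\dots,S_\ell$ and any rational point $x\in P_{ST}$, one can find in deterministic polynomial time a spanning tree $T$ with*

$$|T\cap\delta(S_j)|\le 4x(\delta(S_j))-2\qquad\forall j\in[\ell].$$

The algorithm grows a forest inside $S_1$, then inside $S_2$, and so on. It joins a group of $k$ components only when the edges between them carry $x$-weight more than $(k-1)/2$. Two observations give the bound:

- When the algorithm moves beyond $S_j$, the edges that touch $S_j$ and still join different components have weight at most $2x(\delta(S_j))-1$.
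- Each edge touching $S_j$ that is chosen afterwards uses up at least half a unit of this weight.

For comparison, the proof in [9] optimizes a particular objective over the relaxation and splits the solution along a laminar family of tight sets. It shows that the pieces contain no "rainbows", separates good cuts from bad ones, builds a partition matroid for each piece, and proves that the resulting matroid intersection problems are feasible. A further argument controls the additive errors across the pieces. We need none of these steps.

The closest earlier idea is the first stage of the algorithm of Klein and Olver [5, Section 3]. They scale $x$, visit the constrained sets from the inside out, contract well-connected subsets, and bound what remains in terms of the cut value. Our sweep is a version of that procedure. The first observation above is a counterpart of their Lemma 3.6 and of the weak alignment lemma of Blauth and Zenklusen [3, Lemma 2.5], who also count leftover inner edges together with cut edges. The fact that a minimal dense set is well connected is a standard tool in the packing of spanning trees.

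What is new is that, for a chain, no separate rounding stage is needed. Each contracted set can be connected on the spot by Kruskal's algorithm, and a single edge order serves all cuts. Our proof invokes no result of [3, 5, 9]. Its only outside ingredients are the polynomial-time solvability of the LP relaxation and of the minimum cut problem. We do not revisit the hardness results of [9].

### 1.2 Thin trees

A spanning tree $T$ is *α-thin* with respect to $x\in P_{ST}$ on a family of cuts if $|T\cap\delta(S)|\le\alpha\, x(\delta(S))$ for each $S$ in the family. Trees that are thin on all cuts became prominent through the work of Asadpour, Goemans, Mądry, Oveis Gharan and Saberi [1] on the asymmetric traveling salesman problem.

Recent preprints of OpenAI [10] give a polynomial-time construction of $O(1)$-thin trees for all cuts, and hence some constant factor for chains. That work uses far heavier tools, including the solution of the Kadison–Singer problem (see the account in [6]). Theorem 1.2 shows that on any one prescribed chain, thinness 4 can be reached by elementary means.

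## 2 The algorithm

We begin by computing a rational point $x$ with

$$x\in P_{ST},\qquad x(\delta(S_j))\le b_j\quad\forall j\in[\ell]. \tag{2}$$

It is standard that in polynomial time one can find such a point or determine that none exists, for instance by the ellipsoid method (see [12]). If none exists, then no spanning tree satisfies (1). Hence Theorem 1.1 follows from Theorem 1.2, which we now prove.

Besides nonnegativity, we use only one property of $x\in P_{ST}$. For every partition of $V$ into $q$ nonempty parts,

$$x(\{e\in E: e\text{ joins two different parts}\})\ge q-1. \tag{3}$$

This holds for the incidence vector of each spanning tree, and therefore for $x$.

Set $S_{\ell+1}=V$. The algorithm starts with $T=\emptyset$ and runs in phases $i=1,\dots,\ell+1$. During phase $i$, the set $T$ is a forest in $G[S_i]$. The *current graph* $H$ is obtained from $G[S_i]$ by contracting each component of $(S_i,T)$ to a node, deleting loops and keeping parallel edges. We identify the edges of $H$ with the corresponding edges of $G$.

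For a set $U$ of nodes of $H$, let $E_H[U]$ be the edge set of the induced subgraph $H[U]$. We call $U$ *dense* if it is nonempty and

$$2x(E_H[U])>|U|-1. \tag{4}$$

A single node is never dense. As long as $H$ has a dense set, the algorithm performs a *step*: it chooses a nonempty edge set $F$ that is a forest in $H$, adds $F$ to $T$, and updates $H$. This keeps $T$ a forest in $G[S_i]$. The phase ends when $H$ has no dense set.

To say what we require of $F$, call an edge of $G$ *live* if its endpoints lie in different components of $(V,T)$. An edge that ceases to be live never becomes live again. For $j\in[\ell]$, let $N_j$ be the set of edges with at least one endpoint in $S_j$, and define

$$\Phi_j(T)=x(\{e\in N_j: e\text{ is live}\}).$$

We want the decrease in $\Phi_j$ to pay for the edges that a step takes from $N_j$:

$$|F\cap N_j|\le 2\bigl(\Phi_j(T)-\Phi_j(T\cup F)\bigr)\qquad\forall j\in[\ell]. \tag{5}$$

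Section 2.1 shows that this requirement is enough.

**Theorem 2.1.** *If every step satisfies (5), then the algorithm ends after at most $|V|-1$ steps with a spanning tree $T$ such that $|T\cap\delta(S_j)|\le 4x(\delta(S_j))-2$ for all $j\in[\ell]$.*

Section 2.2 shows how to meet it.

**Theorem 2.2.** *In polynomial time, one can decide whether $H$ has a dense set and, if it does, find a nonempty forest $F$ in $H$ that satisfies (5).*

Together these statements prove Theorem 1.2. The complete algorithm, including the choice of $F$, is as follows.

> **A 4-approximation for the chain-constrained spanning tree problem.**
>
> 1. Find a solution $x$ of (2), or report that the instance is infeasible.
> 2. Order the edges $e$ by increasing value of $|\{j\in[\ell]: e\in N_j\}|$, breaking ties arbitrarily. Set $T=\emptyset$.
> 3. For $i=1,\dots,\ell+1$, repeat the following while the current graph $H$ has a dense set: take an inclusion-wise minimal dense set $U$, run Kruskal's algorithm on $H[U]$ in the above order, and add the resulting forest $F$ to $T$.
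> 4. Return $T$.

Here Kruskal's algorithm scans the edges in the given order and keeps each edge that closes no cycle with those already kept.

### 2.1 Analysis of the algorithm (proof of Theorem 2.1)

Each step enlarges the forest $T$, so there are at most $|V|-1$ steps.

Fix $j\in[\ell+1]$, and let $T_j$ be the forest at the end of phase $j$. At that moment, let $p$ be the number of nodes of $H$, and let $W$ be the total $x$-weight of its edges. The set of all nodes of $H$ is not dense, so

$$2W\le p-1. \tag{6}$$

If $j=\ell+1$, then the $p$ components partition $V$, and (3) gives $W\ge p-1$. Together with (6), this forces $p=1$. Thus the output $T$ is a spanning tree.

Now let $j\le\ell$. The $p$ components of $(S_j,T_j)$, together with $V\setminus S_j$, partition $V$ into $p+1$ parts. The edges joining different parts are the edges of $H$ and those of $\delta(S_j)$. These are exactly the live edges of $N_j$. By (3) and (6),

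$$\Phi_j(T_j)=W+x(\delta(S_j))\ \ge\ p\ \ge\ 2W+1.$$

Hence $W\le x(\delta(S_j))-1$, and so

$$\Phi_j(T_j)\le 2x(\delta(S_j))-1.$$

The forest $T_j$ contains no edge of $\delta(S_j)$, and $\delta(S_j)\subseteq N_j$. Summing (5) over all steps after phase $j$, and using $\Phi_j(T)=0$, we obtain

$$|T\cap\delta(S_j)|\le|(T\setminus T_j)\cap N_j|\le 2\Phi_j(T_j)\le 4x(\delta(S_j))-2. \qquad\square$$

### 2.2 Main step of the algorithm (proof of Theorem 2.2)

Suppose that $H$ has a dense set, and let $U$ be an inclusion-wise minimal one. Consider any partition of $U$ into nonempty parts $U_1,\dots,U_q$, and let $D$ be the set of edges of $H[U]$ that join different parts. We claim that

$$2x(D)\ge q-1. \tag{7}$$

This is trivial for $q=1$. For $q\ge2$, the set $U$ is dense and, by minimality, none of the parts is. Therefore

$$2x(D)=2x(E_H[U])-\sum_{r=1}^q 2x(E_H[U_r])>(|U|-1)-\sum_{r=1}^q(|U_r|-1)=q-1.$$

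Applying (7) to the connected components of $H[U]$, for which $D=\emptyset$, shows that $H[U]$ is connected. Kruskal's algorithm thus returns a spanning tree $F$ of $H[U]$, which is nonempty because $|U|\ge2$. Every edge of $H[U]$ is live before $F$ is added to $T$, and none is live afterwards.

To verify (5), fix $j\in[\ell]$. Take $U_1,\dots,U_q$ to be the components of $H[U]$ after the edges of $N_j$ are deleted, so that $D\subseteq N_j$. Since $N_1\subseteq\dots\subseteq N_\ell$, our order places all edges outside $N_j$ before all edges in $N_j$. Kruskal's algorithm therefore first builds a spanning tree of each $U_r$ from edges outside $N_j$, and then takes exactly $q-1$ edges from $N_j$. All edges of $D$ cease to be live in this step, so (7) gives

$$|F\cap N_j|=q-1\le 2x(D)\le 2\bigl(\Phi_j(T)-\Phi_j(T\cup F)\bigr).$$

This is (5).

It remains to find $U$ efficiently. A dense set is a constraint of the forest polytope of $H$ that is violated by $2x$, so the usual separation routine [11] applies. We recall it for completeness. Put $a_u=1-x(\delta_H(u))$ for each node $u$. A nonempty set $U$ is dense exactly when

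$$|U|-2x(E_H[U])=x(\delta_H(U))+\sum_{u\in U}a_u \tag{8}$$

is less than 1. Give the edges of $H$ capacities $x$, and add two nodes $s$ and $t$. Join each node $u$ to $t$ with capacity $a_u$ if $a_u>0$, and to $s$ with capacity $-a_u$ if $a_u<0$. The capacity of the cut $U\cup\{s\}$ then equals (8) plus a constant independent of $U$. For each node $v$ of $H$ in turn, compute a minimum $s$–$t$ cut with $v$ forced to the side of $s$. This finds a dense set or shows that none exists.

Given a dense set $U$, apply the same test to $H[U\setminus\{u\}]$ for each $u\in U$. If a dense set is found, replace $U$ by it and repeat. Otherwise $U$ is minimal. Each replacement shrinks $U$, so polynomially many minimum cut computations suffice. $\square$

## 3 Conclusions

The proof uses the chain in two ways. The sets $S_j$ are nested, so the forest can be grown inside each of them before any edge leaves it. The edge sets $N_j$ are nested, so one run of Kruskal's algorithm minimizes the number of edges taken from all of them at once. The second property fails for general laminar families, and it would be interesting to know whether a similarly direct rule can replace iterative relaxation there.

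We do not know whether a factor below 4 can be achieved in polynomial time. Replacing the multiplier 2 in (4) and (5) by $\eta>1$ gives the factor $\eta^2/(\eta-1)$ by the same calculation, and this is smallest at $\eta=2$. Finally, our algorithm gives no guarantee on edge costs. A natural question is whether the factor 4 can be combined with the exact cost preservation obtained in [3].
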